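\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\ten}[1]{{\boldsymbol{\mathcal #1}}}
\newcommand{\bW}{\ten{W}}
\newcommand{\bX}{\ten{X}}
\newcommand{\bY}{\ten{Y}}
\newcommand{\bZ}{\ten{Z}}
\newcommand{\bU}{\ten{U}}
\newcommand{\bV}{\ten{V}}
\newcommand{\bA}{\ten{A}}
\newcommand{\bH}{\ten{H}}
\newcommand{\bE}{\ten{E}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\ball}{{\mathcal G}_2}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
{\Large \bf The Limits of Tight Convex Relaxation\\[.15cm] for Tensor Completion}
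\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We consider the completion of a low rank tensor by minimizing a convex relaxation of the average rank of its matricizations. Romera-Paredes and Pontil proposed a relaxation on the Euclidean ball which is tight, in the sense that it equals the rank on the boundary of the ball. We determine how much can be gained by improving on it. For random $p\times\cdots\times p$ tensors of order $N\geq5$ and multilinear rank $(r,\dots,r)$, over a wide range of $r$, there is a sharp threshold at $r^2p^{N-2}$ observed entries. Below the threshold every tight relaxation fails, and the convex envelope itself sets every missing entry exactly to zero. Above it, an explicit tight semidefinite relaxation recovers the tensor, whereas the regularizer of Romera-Paredes and Pontil needs at least $(1-o(1))rp^{N-1}$ entries. For every $N\geq 3$ and targets of bounded rank, coherence and conditioning, the best tight relaxation needs $p^{\max\{N-2,N/2\}}$ entries, up to logarithmic factors.
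\end{abstract}

\section{Introduction}

Tensor completion is the task of reconstructing a multiway array from some of its entries. It is usually approached by assuming that all matricizations of the array have low rank, and by replacing the average of these ranks with a convex function. The standard choice is the tensor trace norm \cite{Gandy,Liu}. Romera-Paredes and Pontil \cite{RP} showed that this norm is in general not the convex envelope of the average rank. They introduced a relaxation on the Euclidean ball which coincides with the rank on the boundary sphere, and they recommended choosing the radius so that the target lies on that sphere. Their regularizer still treats each mode separately. One may therefore hope for much better results from larger relaxations, and ultimately from the convex envelope on the ball.

In this paper we find out where this line of improvement ends. Call a relaxation \emph{tight} if it equals the rank at the target, as does every relaxation which dominates that of \cite{RP}. Consider a tensor of order $N\geq5$ and side $p$, drawn from the Gaussian Tucker model which underlies the synthetic experiment in \cite{RP}, with all ranks equal to $r$. For a wide range of $r$, we prove that the convex envelope undergoes an all-or-nothing transition at $r^2p^{N-2}$ random entries. Slightly above this number it recovers the tensor exactly. Slightly below, no tight relaxation does so, and the envelope predicts zero at every unobserved position, whatever the radius and the regularization parameter. We also construct a semidefinite relaxation of polynomial size which reaches the same threshold, including the constant. It improves on the regularizer of \cite{RP} by a factor of at least $(1-o(1))p/r$. For general targets and all $N\geq3$, we give upper and lower bounds in terms of one condition number.

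The closest earlier results are the lower bounds of Oymak et al.\ \cite{Oymak} and Mu et al.\ \cite{Mu}, which show that the tensor trace norm needs on the order of $rp^{N-1}$ measurements, and their extension to maxima of norms in \cite{Kliesch}. These papers compare the value of a regularizer at the target with its Lipschitz constant, and the elementary part of our lower bound uses the same idea. Our main work is to show that the bound is attained and to identify the minimizer below it. To our knowledge, the sample complexity of the convex envelope has not been determined before. Other convex programs are known to use fewer than $p^{N-2}$ entries when the order is large and the rank is bounded. Examples are the trace norm of a square unfolding \cite{Mu} and incoherent nuclear norms \cite{YZ2}. Our results show that a relaxation of the rank can match them only by underestimating the rank of the target by a polynomial factor.

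Section \ref{sec:pre} sets up the problem, and Section \ref{sec:low} proves the lower bound. In Section \ref{sec:up} we construct the semidefinite relaxation and prove the recovery guarantee. Section \ref{sec:syn} establishes the all-or-nothing transition, and Section \ref{sec:con} lists what remains open. Two probabilistic arguments are deferred to the appendix.

\section{Preliminaries}
\label{sec:pre}

We fix the order $N\geq3$ and work in $\R^{p\times\cdots\times p}$. The letter $C$ denotes constants which depend only on $N$. We write $[k]=\{1,\dots,k\}$ and use $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$ for the entrywise norms, and $\|\cdot\|$ for the spectral norm of a matrix. A fiber of a tensor $\bW$ is a vector obtained by fixing all indices but one, and the matricization $W_{(n)}$ has the mode-$n$ fibers as its columns. A \emph{matrix on} $S\subseteq[N]$ is a $p^{|S|}\times p^{|S|}$ matrix. It acts on tensors through the modes in $S$, leaving the other modes unchanged. Its trace and norms always refer to the $p^{|S|}\times p^{|S|}$ matrix. All projectors are orthogonal.

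Let $\ball=\{\bW:\|\bW\|_2\leq1\}$ and
$$
R(\bW)=\frac1N\sum_{n=1}^N\rank(W_{(n)}).
$$
A \emph{relaxation} is a convex function $f:\ball\to\R$ with $f\leq R$. The largest one is the convex envelope $R^{**}$. The regularizer of \cite{RP} is
\begin{equation}
\Omega(\bW)=\frac1N\sum_{n=1}^N\omega^{**}(\sigma(W_{(n)})),\qquad
\omega^*(z)=\max_{0\leq k\leq p}\big\{\|z^\downarrow_{1:k}\|_2-k\big\}.
\label{eq:omega}
\end{equation}
Here $\sigma(\cdot)$ is the vector of singular values, $z^\downarrow_{1:k}$ consists of the $k$ entries of $z$ of largest magnitude, and $\omega^{**}$ is the conjugate of $\omega^*$. The function $\Omega$ is a relaxation, it equals $R$ on the unit sphere, and it is at least the tensor trace norm \cite[Lemma 1 and Prop.~3]{RP}.

We take the radius of the ball to be the norm of the target $\bW^0$, as prescribed in \cite{RP}, and rescale so that $\|\bW^0\|_2=1$. A relaxation is \emph{tight} if $f(\bW^0)=R(\bW^0)$. Each entry is observed independently with probability $q$, and $m=qp^N$ is the expected sample size. Let $\cP$ be the projector which sets the unobserved entries to zero. We say that $f$ \emph{recovers} $\bW^0$ if $\bW^0$ is the unique solution of
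\begin{equation}
\min\{f(\bW):\bW\in\ball,\ \cP\bW=\cP\bW^0\}.
\label{eq:prob}
\end{equation}

Let $P_n$ be the projector onto the column space of $W^0_{(n)}$, let $r_n$ be its rank and let $P_n^\perp=I-P_n$. Put $r=\max_nr_n$ and $\bar r=R(\bW^0)$. The \emph{coherence} $\mu$ and the \emph{fiber coherence} $\beta$ are the smallest numbers such that
$$
(P_n)_{ii}\leq\frac{\mu r}{p},\qquad \|\bW^0\|_{\max}^2\leq\frac{\mu}{p^N},\qquad \|w\|_2^2\leq\frac{\beta}{p^{N-1}}
$$
for all $n$, $i$ and all fibers $w$ of $\bW^0$. They satisfy $1\leq\beta\leq\mu$.

For $j\in\{0,\dots,p\}^N$ let $\bar j$ be the mean of its entries, and let $V_j$ be the set of $\bW\in\ball$ with $\rank(W_{(n)})\leq j_n$ for all $n$. Any compact convex sets $K_j$ with $V_j\subseteq K_j\subseteq\ball$ define a relaxation
\begin{equation}
f(\bW)=\min\Big\{\sum_j\lambda_j\bar j:\ \bW=\sum_j\lambda_j\bW_j,\ \bW_j\in K_j,\ \lambda_j\geq0,\ \sum_j\lambda_j=1\Big\}.
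\label{eq:hull}
\end{equation}
The choice $K_j=\conv V_j$ gives $R^{**}$, because every relaxation is at most $\bar j$ on $\conv V_j$. To a relaxation of this form we associate the number
\begin{equation}
\kappa_f=\max\Big\{\frac{\bar r-\bar j}{1-\lb\bW,\bW^0\rb}:\ \bar j<\bar r,\ \bW\in K_j\Big\}.
\label{eq:kappa}
\end{equation}
For $f=R^{**}$ we simply write $\kappa$, and the maximum is then attained in some $V_j$. This is the condition number which governs our bounds. If $\sigma_0$ is the smallest positive singular value among the matricizations of $\bW^0$, then
\begin{equation}
\kappa\geq\bar r\qquad\text{and}\qquad\kappa\geq\frac{1}{N\sigma_0^2}.
\label{eq:kappalow}
\end{equation}
The first bound comes from $j=0$. For the second, remove the singular component belonging to $\sigma_0$. This lowers one rank, raises none, and leaves a tensor whose inner product with $\bW^0$ is $1-\sigma_0^2$.

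\section{Lower Bound for Tight Relaxations}
\label{sec:low}

In this section we show that a tight relaxation prefers a tensor of full rank to the target unless many entries are observed. The competitor is obtained by shrinking the target and adding a multiple of the zero-filled data $\cP\bW^0$. The next lemma measures the gain from shrinking.

\begin{lemma}
Every relaxation satisfies $f((1-u)\bW^0)\leq\bar r-\kappa u+O(u^2)$ as $u\downarrow0$.
\label{lem:radial}
\end{lemma}
\begin{proof}
Let $\bX\in V_j$ attain the maximum in \eqref{eq:kappa} and put $\delta=1-\lb\bX,\bW^0\rb>0$, so that $R(\bX)\leq\bar r-\kappa\delta$. Replacing $\bX$ by $P_1\cdots P_N\bX$ keeps it in $V_j$ and does not change $\delta$. We may thus write $\bX=(1-\delta)\bW^0+\bU$, where $\bU$ is orthogonal to $\bW^0$ and is fixed by every $P_n$.

For $a>0$ let $c=\|\bW^0-a\bU\|_2=1+O(a^2)$. The unit tensor $\bX'=(\bW^0-a\bU)/c$ is fixed by every $P_n$, so $R(\bX')\leq\bar r$. Moreover
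$$
\frac{c\bX'+a\bX}{c+a}=(1-u)\bW^0,\qquad u=a\delta+O(a^2).
$$
By convexity, $f$ is at most $\bar r-a\kappa\delta/(c+a)=\bar r-\kappa u+O(u^2)$ at this point.
\end{proof}

The resulting bound is deterministic. It applies to arbitrary linear measurements, with $\cP$ the projector onto their span.

\begin{theorem}
Let $\cP$ be any projector and let $t=\|\cP\bW^0\|_2$. Suppose that $\bW^0$ solves problem \eqref{eq:prob} for a relaxation $f$.
\begin{itemize}
\item[(a)] We have $f(\bW^0)\leq pt$.
\item[(b)] If $f$ is tight, then $t\geq\kappa/(\kappa+p-\bar r)$ and $\|\cP\bW^0\|_1\geq1$.
\item[(c)] If $f=\Omega$, then $t^2\geq\min_nr_n/p$.
\end{itemize}
\label{thm:low}
\end{theorem}
\begin{proof}
The tensor $\cP\bW^0$ is feasible. Since $f(0)\leq0$ and $f\leq p$ on the sphere, convexity gives $f(\cP\bW^0)\leq pt$, which proves (a).

Now let $f$ be tight. If $\|\cP\bW^0\|_1<1$, then $\cP\bW^0$ is a convex combination of $0$ and of signed coordinate tensors, and $f(\cP\bW^0)\leq\|\cP\bW^0\|_1<\bar r$. This contradicts the optimality of $\bW^0$. For the other inequality, note that $t>0$ by (a) and that we may assume $t<1$. For small $u>0$, choose $b$ so that $(1-b)(1-u)+b/t=1$. Then $b=ut/(1-t)+O(u^2)$, and the tensor $(1-b)(1-u)\bW^0+b\,\cP\bW^0/t$ is feasible. Lemma \ref{lem:radial} yields
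$$
\bar r\leq\bar r-\kappa u+b(p-\bar r)+O(u^2).
$$
Letting $u\downarrow0$ gives $\kappa\leq(p-\bar r)t/(1-t)$, which completes (b).

For (c), let $k=\min_nr_n$. If $\|x\|_2\leq\sqrt{k/p}$, then $\lb z,x\rb\leq\|z^\downarrow_{1:k}\|_2\leq\omega^*(z)+k$ for every $z$, so $\omega^{**}(x)\leq k$. As $\omega^{**}(0)=0$, the inequality is strict when $\|x\|_2<\sqrt{k/p}$. Hence $t^2<k/p$ would imply $\Omega(\cP\bW^0)<k\leq\Omega(\bW^0)$.
\end{proof}

\begin{corollary}
Let $\eps\in(0,1)$ and
$$
m^*=\Big(\frac{\kappa}{\kappa+p-\bar r}\Big)^2p^N\ \geq\ \bar r^2p^{N-2}.
$$
The probability that there exists a tight relaxation which recovers $\bW^0$ is at most $mp^{-N/2}$. If $m\leq(1-\eps)m^*$, it is also at most $\mu/(\eps^2m^*)$. For $\Omega$, the last statement holds with $(\min_nr_n)p^{N-1}$ in place of $m^*$.
\label{cor:low}
\end{corollary}
\begin{proof}
We have $\E\|\cP\bW^0\|_1\leq qp^{N/2}$, while $t^2$ has mean $q$ and variance at most $q\mu p^{-N}$. Apply the inequalities of Markov and Chebyshev.
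\end{proof}

The relaxation in this corollary may depend on the target and on the sample. A larger radius $\alpha$ does not remove the obstacle. Indeed, a convex function lying between $\Omega(\cdot/\alpha)$ and $R$ on $\alpha\ball$ is at least $1/\alpha$ at $\bW^0$ and at most $pt/\alpha$ at $\cP\bW^0$, so recovery still requires $t\geq1/p$.

\section{A Relaxation Which Attains the Bound}
\label{sec:up}

We now prove a converse to Corollary \ref{cor:low}. The proof uses only a few linear relations between products of projectors. We first collect these relations into a regularizer, so that one argument covers both the envelope and a semidefinite program.

\subsection{The Semidefinite Regularizer}

Let $\cC_S$ be the cone of positive semidefinite matrices on $S$ which are linear combinations of Kronecker products of symmetric $p\times p$ matrices. The latter condition says that the matrix is unchanged when the row and column indices of any one mode are exchanged. Let $\tr_n$ be the partial trace over mode $n$.

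We define $K_j^\Gamma$ as the set of tensors $\bW$ for which there are matrices $\Theta_S\in\cC_S$, for $1\leq|S|\leq3$, such that, with $\Theta_\emptyset=1$,
\begin{equation}
\Theta_S\preceq I,\qquad \tr_n\Theta_S=j_n\Theta_{S\setminus\{n\}}\ \ (n\in S),\qquad \bW\in\Theta_S^{1/2}\ball.
\label{eq:sdp}
\end{equation}
The last condition is equivalent to $ww^\top\preceq\Theta_S\otimes I$, where $w$ is the vectorization of $\bW$. By a Schur complement, it is a linear matrix inequality. Thus $K_j^\Gamma$ is a compact convex subset of $\ball$. It contains $V_j$, since we may take $\Theta_S=\bigotimes_{n\in S}\Pi_n$ for projectors $\Pi_n$ of rank $j_n$ which fix $\bW$.

Let $\Gamma$ be the relaxation \eqref{eq:hull} built from these sets. After the variables of block $j$ are multiplied by $\lambda_j$, problem \eqref{eq:prob} for $\Gamma$ becomes a semidefinite program of size polynomial in $p^N$. The constraints with $|S|=1$ are familiar from low-rank inducing norms and perspective relaxations \cite{GG,BCP}. The use of the exchange symmetry comes from sum-of-squares algorithms for tensors \cite{BM,HSS,PS}.

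\begin{lemma}
We have $\Omega\leq\Gamma\leq R^{**}$, so $\Gamma$ is tight. If $\bW$ satisfies \eqref{eq:sdp} and $\delta=1-\lb\bW,\bW^0\rb$, then
\begin{equation}
0\leq\ell_n:=\tr(P_n^\perp\Theta_{\{n\}})\leq j_n-r_n+2\delta/\sigma_0^2.
\label{eq:leak}
\end{equation}
Consequently, $\kappa\leq\kappa_\Gamma\leq2/\sigma_0^2\leq2N\kappa$.
\label{lem:gamma}
\end{lemma}
\begin{proof}
Write $\Theta=\Theta_{\{n\}}$, so that $0\preceq\Theta\preceq I$ and $\tr\Theta=j_n$. For every matrix $A$, Ky Fan's maximum principle gives
$$
\lb A,W_{(n)}\rb\leq\|\Theta^{1/2}A\|_2\leq\|\sigma(A)^\downarrow_{1:j_n}\|_2\leq\omega^*(\sigma(A))+j_n.
$$
Hence $\omega^{**}(\sigma(W_{(n)}))\leq j_n$. Thus $\Omega\leq\bar j$ on $K_j^\Gamma$, and $\Omega\leq\Gamma$ by convexity.

Next, $h=\|\Theta^{1/2}\bW^0\|_2$ satisfies $1-\delta\leq h\leq1$. Therefore
$$
2\delta\geq1-h^2=\lb\bW^0,(I-\Theta)\bW^0\rb\geq\sigma_0^2\tr(P_n(I-\Theta))=\sigma_0^2(r_n-j_n+\ell_n),
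$$
which is \eqref{eq:leak}. Averaging over $n$ gives $\bar r-\bar j\leq2\delta/\sigma_0^2$. The last claim follows from this, the inclusion $V_j\subseteq K_j^\Gamma$ and \eqref{eq:kappalow}.
\end{proof}

\subsection{Exact Recovery}

In this subsection $f$ is either $R^{**}$ or $\Gamma$. We set
$$
s=\begin{cases}2&\text{if }N\leq4,\\3&\text{if }N\geq5,\end{cases}\qquad e_N=\max\{N-s,N/2\}.
$$
For $d\in\{2,s\}$ we define the norm
$$
\Lambda_d(\bZ)=\max\{\lb\bZ,\rho\bZ\rb^{1/2}:\ |S|=d,\ \rho\in\cC_S,\ \tr\rho\leq1\}\ \leq\ \|\bZ\|_2.
$$
It does not increase when a projector $\Pi$ is applied to one mode $n$. If $n\notin S$, this is because $\Pi$ commutes with $\rho$. If $n\in S$, it is because $\Pi\rho\Pi$ belongs to $\cC_S$ and has no larger trace. Choosing for $S$ the two modes with the smallest $j_n$ in \eqref{eq:sdp}, we have $\tr\Theta_S\leq\bar j^2$, and so
\begin{equation}
\lb\bZ,\bW\rb\leq\bar j\,\Lambda_2(\bZ),\qquad\bW\in K_j^\Gamma.
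\label{eq:global}
\end{equation}

Expand the identity as $\prod_n(P_n+P_n^\perp)$, and let $Q$ be the sum of the $N+1$ terms which have at most one factor of the form $P_n^\perp$. This is a projector which fixes $\bW^0$. The next lemma describes a dual certificate. Its first norm condition excludes competitors of high rank and determines the threshold. Its second excludes competitors of low rank.

\begin{lemma}
Let $0<\eta<1/2$. Suppose that $\bY=\bW^0+\bZ$ satisfies $\cP\bY=\bY$, $Q\bZ=0$ and
\begin{equation}
\Lambda_2(\bZ)\leq\frac{1-2\eta}{\kappa_f},\qquad\Lambda_s(\bZ)\leq\frac{\eta^2}{5N^4\kappa_f^{s/2}}.
\label{eq:cert}
\end{equation}
Then $f$ recovers $\bW^0$.
\label{lem:cert}
\end{lemma}
\begin{proof}
Let $\bW$ belong to the set $K_j\subseteq K_j^\Gamma$ in the definition of $f$. Put
$$
k=(1+\eta)\kappa_f,\qquad\delta=1-\lb\bW,\bW^0\rb,\qquad g=\bar j-\bar r+k\delta.
$$
By \eqref{eq:kappa}, $g\geq\eta\kappa_f\delta\geq0$. We claim that
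\begin{equation}
k\lb\bZ,\bW\rb\leq\theta g,\qquad\theta:=\max\Big\{\frac12,\frac{(1+\eta)(1-2\eta)}{1-\eta}\Big\}<1.
\label{eq:claim}
\end{equation}
If $\bar j>\bar r/\eta$, then $g\geq(1-\eta)\bar j$ and the claim follows from \eqref{eq:global}.

Suppose that $\bar j\leq\bar r/\eta$, so that every $j_n$ is at most $N\kappa_f/\eta$. Summing \eqref{eq:leak} over $n$ and using \eqref{eq:kappalow}, we obtain for every mode $a$ that
\begin{equation}
\ell_a\leq N(\bar j-\bar r+2N\kappa_f\delta)\leq3N^2g/\eta.
\label{eq:ell}
\end{equation}
Group the terms of $I-Q$ according to the first two modes $a<c$ which carry a factor $P_n^\perp$. This gives $\bZ=\sum_{a<c}\bZ_{ac}$, where
$$
\bZ_{ac}=P_a^\perp P_c^\perp\prod_{n<c,\,n\neq a}P_n\,\bZ,\qquad\Lambda_s(\bZ_{ac})\leq\Lambda_s(\bZ).
$$
Fix $a<c$ and choose $S$ of size $s$ with $a\in S$ and $c\notin S$. Write $\bW=\Theta_S^{1/2}\bV$ with $\bV\in\ball$. Since $P_c$ commutes with $\Theta_S$ and fixes $\bW^0$,
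$$
1-\delta=\lb P_c\bV,\Theta_S^{1/2}\bW^0\rb\leq\|P_c\bV\|_2,\qquad\text{and hence}\qquad\|P_c^\perp\bV\|_2^2\leq2\delta.
$$
The matrix $P_a^\perp\Theta_SP_a^\perp$ belongs to $\cC_S$ and has trace $\ell_a\prod_{n\in S\setminus\{a\}}j_n$. It follows that
$$
\lb\bZ_{ac},\bW\rb=\lb\Theta_S^{1/2}P_a^\perp\bZ_{ac},P_c^\perp\bV\rb\leq\Lambda_s(\bZ)\sqrt{2\delta\,\ell_a\,(N\kappa_f/\eta)^{s-1}}.
$$
We sum over the pairs and insert \eqref{eq:ell}, $\delta\leq g/(\eta\kappa_f)$ and $k\leq2\kappa_f$. The result is
$$
k\lb\bZ,\bW\rb\leq\sqrt6\,N^4\eta^{-2}\kappa_f^{s/2}\Lambda_s(\bZ)\,g\leq g/2,
$$
which proves \eqref{eq:claim}.

Both sides of \eqref{eq:claim} are affine in $(\bW,\bar j)$. By \eqref{eq:hull}, every $\bW\in\ball$ therefore satisfies $k\lb\bZ,\bW\rb\leq\theta(f(\bW)-\bar r+k\delta)$. If $\bW$ is feasible, then $\lb\bY,\bW\rb=\lb\bY,\bW^0\rb=1$, that is, $\lb\bZ,\bW\rb=\delta$. If also $f(\bW)\leq\bar r$, we conclude that $\delta\leq\theta\delta$. Thus $\delta=0$ and $\bW=\bW^0$.
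\end{proof}

The following lemma is proved in Appendix \ref{app:golf}.

\begin{lemma}
Let $p\geq C$, $\eps\in(0,1)$ and $\eta=\eps/(\mu\log p)$. If
\begin{equation}
m\geq\max\Big\{(1+\eps)\beta\kappa_f^2\,p^{N-2},\ \Big(\frac{\mu\log p}{\eps}\Big)^{N+9}\kappa_f^s\,p^{e_N}\Big\},
\label{eq:m}
\end{equation}
then a tensor $\bY$ as in Lemma \ref{lem:cert} exists with probability at least $1-1/p$.
\label{lem:golf}
\end{lemma}

Together, the two lemmas give the recovery guarantee.

\begin{theorem}
Let $N\geq3$, $p\geq C$, $\eps\in(0,1)$ and $f\in\{R^{**},\Gamma\}$. If $m$ satisfies \eqref{eq:m}, then $f$ recovers $\bW^0$ with probability at least $1-1/p$.
\label{thm:up}
\end{theorem}

Let us compare this with Corollary \ref{cor:low} when $\mu$ and $\kappa$ are bounded, and hence so are the ranks. For $N=3$ and $N=4$, the best tight relaxation needs $p^{3/2}$ and $p^2$ entries respectively, up to logarithmic factors. For $N\geq5$ we have $e_N<N-2$, and the answer is $p^{N-2}$ up to a constant. In each case $\Gamma$ attains this order, while $\Omega$ needs order $p^{N-1}$ at least. If $N\geq5$ and $\beta\to1$, the two bounds locate the threshold of $R^{**}$ at $(1+o(1))\kappa^2p^{N-2}$.

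\section{Synthetic Tensors}
\label{sec:syn}

In this section $N\geq5$ and $p\to\infty$, and ``with high probability'' means with probability tending to one. We call a sequence of targets \emph{regular} if
\begin{itemize}
\item[(i)] all ranks are equal to $r=o(p)$, and $\mu=O(\log p)$;
\item[(ii)] all fibers have squared norm $(1+o(1))p^{1-N}$;
\item[(iii)] each $p^2\times p^{N-2}$ unfolding, with rows indexed by two modes, has $r^2$ positive singular values, all equal to $(1+o(1))/r$.
\end{itemize}
Here and below the error terms are uniform. By (iii), every $\rho\succeq0$ on two modes $\{a,b\}$ satisfies
\begin{equation}
\lb\bW^0,\rho\bW^0\rb=(1+o(1))\,r^{-2}\tr\big(\rho(P_a\otimes P_b)\big).
\label{eq:flat}
\end{equation}
Rank one tensors with entries $\pm p^{-N/2}$ are regular. Our main example is the \emph{Gaussian Tucker model}. It multiplies an $r\times\cdots\times r$ core by $p\times r$ matrices $M_1,\dots,M_N$, one in each mode, and normalizes the result. The core and the matrices have independent standard Gaussian entries and are independent of the sample.

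\subsection{The Threshold}

\begin{lemma}
If $r/\log p\to\infty$ and $r/p\to0$, the Gaussian Tucker model is regular with high probability.
\end{lemma}
\begin{proof}
The singular values of an $a\times b$ standard Gaussian matrix, $a\leq b$, lie within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$ \cite[Cor.~5.35]{Ver}. Hence, with high probability and up to factors $1+o(1)$, the squared singular values of each $M_n$ equal $p$, the squared norms of its rows equal $r$, and the squared singular values of the two-mode unfoldings of the core equal $r^{N-2}$. This gives (iii), the ranks in (i), and $(P_n)_{ii}=(1+o(1))r/p$. It also shows that the squared norm of the tensor before normalization is $(1+o(1))(rp)^N$.

Now condition on the $M_n$. Before normalization, each entry is a centered Gaussian of variance $(1+o(1))r^N$. Each mode-$n$ fiber equals $M_nz$, where $z$ has $r$ independent centered Gaussian entries of variance $(1+o(1))r^{N-1}$. Union bounds over the entries and the fibers give $\mu=O(\log p)$ and (ii).
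\end{proof}

\begin{lemma}
Regular targets satisfy $r\leq\kappa\leq\kappa_\Gamma\leq(1+o(1))r$.
\label{lem:kappar}
\end{lemma}
\begin{proof}
Let $\bW\in K_j^\Gamma$ with $x=\bar j/r<1$, and let $h=|\lb\bW,\bW^0\rb|$. Choose a pair $S$ with $\tr\Theta_S\leq\bar j^2$. Then $h^2\leq\lb\bW^0,\Theta_S\bW^0\rb$. Applying \eqref{eq:flat} to $\Theta_S$ and to $I-\Theta_S$ gives
$$
h\leq(1+o(1))x,\qquad1-h^2\geq(1-o(1))(1-x^2).
$$
Dividing the second inequality by $1+h$ yields $1-h\geq(1-o(1))(1-x)$, which is the required bound in \eqref{eq:kappa}.
\end{proof}

\begin{theorem}
Let $N\geq5$, fix $\eps\in(0,1)$, and consider regular targets with
$$
r\leq\min\{p,p^{N/2-2}\}/(\log p)^{2N+19}.
$$
The following statements hold with high probability.
\begin{itemize}
\item[(a)] If $m\geq(1+\eps)r^2p^{N-2}$, then both $R^{**}$ and $\Gamma$ recover $\bW^0$.
\item[(b)] If $m\leq(1-\eps)r^2p^{N-2}$, then no tight relaxation recovers $\bW^0$.
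\item[(c)] If $m\leq(1-\eps)rp^{N-1}$, then $\Omega$ does not recover $\bW^0$.
\end{itemize}
\label{thm:sharp}
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:up} with $\eps/2$. By (ii) and Lemma \ref{lem:kappar}, we have $\beta\kappa_f^2=(1+o(1))r^2$. The second term in \eqref{eq:m} is $O((\log p)^{2N+18}r^3p^{e_N})=o(r^2p^{N-2})$. This proves (a). Parts (b) and (c) follow from Corollary \ref{cor:low}.
\end{proof}

\subsection{Below the Threshold}

Failure of exact recovery leaves open the possibility of a good approximation. We rule this out for the envelope by computing the minimizer. The key fact is that the zero-filled data have no useful approximation of lower rank.

\begin{lemma}
Let $N\geq5$, fix $\eps\in(0,1)$, and consider regular targets with
\begin{equation}
p^2(\log p)^6\leq m\leq(1-\eps)r^2p^{N-2}.
\label{eq:range}
\end{equation}
Let $\bU=\cP\bW^0/\|\cP\bW^0\|_2$. With high probability, for all $j$ with $0<\bar j<p$ and all projectors $\Pi_n$ of rank $j_n$ on mode $n$,
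$$
\|\Pi_1\cdots\Pi_N\bU\|_2<\bar j/p.
$$
\label{lem:flatdata}
\end{lemma}
\begin{proof}
Write $q^{-1/2}\cP\bW^0=\sqrt q\,\bW^0+\bX$, where $\bX=\sqrt q(q^{-1}\cP-I)\bW^0$. Note that $q\leq(1-\eps)r^2/p^2=o(1)$. By (ii), for $\rho\succeq0$ on a proper subset $S$ of the modes, we have $\E\lb\bX,\rho\bX\rb=(1+o(1))p^{-|S|}\tr\rho$. We work on the event of Lemma \ref{lem:conc} in Appendix \ref{app:conc}, whose error parameter is $\xi=o(p^{-2})$ under our assumptions.

Let $B_a,B_b$ be projectors of ranks $py_a,py_b$ on two different modes. Part (a) of that lemma and equation \eqref{eq:flat} give
\begin{align}
\|B_aB_b\bX\|_2^2&=(1+o(1))y_ay_b,\label{eq:pairX}\\
q\|B_aB_b\bW^0\|_2^2&\leq(1-\eps+o(1))y_ay_b,\qquad q\|B_a\bW^0\|_2^2\leq(1+o(1))\frac rp\,y_a.\label{eq:pairW}
\end{align}
In particular $\|\bX\|_2=1+o(1)$, so $\bU=(1+o(1))(\sqrt q\,\bW^0+\bX)$.

Let $\Pi=\Pi_1\cdots\Pi_N$ and $x=\bar j/p$. The product of the four smallest $j_n$ is at most $\bar j^4$. Applying part (b) of Lemma \ref{lem:conc} to these four modes, we get $\|\Pi\bX\|_2^2\leq x^4+o(1)x^2$. Applying \eqref{eq:pairW} to the two smallest $j_n$, we then obtain
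$$
\|\Pi\bU\|_2\leq x^2+o(1)x+\min\{\sqrt q,(1-\eps/2)x\}.
$$
For $x\leq\eps/4$ the right side is at most $(1-\eps/4+o(1))x$. For $\eps/4\leq x\leq1-1/(5N)$ it is $x^2+o(1)$. In both cases it is less than $x$ for large $p$.

It remains to treat $x>1-1/(5N)$. Let $B_n=I-\Pi_n$ have rank $py_n$, and put $y=\sum_ny_n=N(1-x)\in(0,1/5)$. By \eqref{eq:pairX} and \eqref{eq:pairW},
$$
\|B_n\bU\|_2^2=(1+o(1))y_n,\qquad\|B_aB_b\bU\|_2^2\leq(4+o(1))y_ay_b.
$$
The $B_n$ commute, so Bonferroni's inequality gives $\Pi\preceq I-\sum_nB_n+\sum_{a<b}B_aB_b$. Therefore, for large $p$,
$$
\|\Pi\bU\|_2^2\leq1-(1-o(1))y+(2+o(1))y^2\leq1-y/2<(1-y/N)^2=x^2.
$$
\end{proof}

The convex envelope of $R$ on the ball of radius $\alpha$ is $R^{**}(\cdot/\alpha)$. The corresponding penalized problem, of the form used in \cite{RP}, is
\begin{equation}
\min\big\{\|\cP(\bW-\bW^0)\|_2^2+\gamma R^{**}(\bW/\alpha):\ \|\bW\|_2\leq\alpha\big\}.
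\label{eq:pen}
\end{equation}

\begin{theorem}
Let $N\geq5$, and consider regular targets and sample sizes satisfying \eqref{eq:range}. With high probability, the unique solution of problem \eqref{eq:prob} for $R^{**}$ is $\cP\bW^0$, and for all $\alpha,\gamma>0$ every solution of \eqref{eq:pen} is a multiple of $\cP\bW^0$. All these estimates vanish at every unobserved entry and have relative error at least $1-o(1)$.
\label{thm:zero}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:flatdata}, we have $p\lb\bU,\bW\rb<\bar j$ on $\conv V_j$ whenever $0<\bar j<p$. For $\bar j=p$ the weak inequality holds, with equality only at $\bW=\bU$. Formula \eqref{eq:hull} and symmetry now give $R^{**}(\bW)\geq p|\lb\bU,\bW\rb|$, with strict inequality unless $\bW$ is a multiple of $\bU$. For multiples of $\bU$ equality holds, since $R^{**}\leq p\|\cdot\|_2$.

If $\bW$ is not a multiple of $\bU$, replacing it by $\lb\bU,\bW\rb\bU$ thus strictly decreases the regularizer. The replacement does not increase the norm. Since $\cP\bU=\bU$ and $\cP\bW^0$ is a multiple of $\bU$, it does not increase $\|\cP(\bW-\bW^0)\|_2$ either. This identifies the solutions of both problems. Their squared error is at least $1-\|\cP\bW^0\|_2^2=1-o(1)$.
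\end{proof}

As an illustration, let $N\geq6$, let the target have rank one and entries $\pm p^{-N/2}$, and let $m=p^{\lceil N/2\rceil}(\log p)^3$. An $a\times b$ sign matrix of rank one is recovered by trace norm minimization from $O((a+b)\log^2(a+b))$ random entries, with high probability \cite{Recht}. So the trace norm of a $p^{\lfloor N/2\rfloor}\times p^{\lceil N/2\rceil}$ unfolding recovers the target, and this norm divided by $p^{N/4}$ is a relaxation. On the same data, the largest relaxation predicts only zeros. By Theorem \ref{thm:low}(a), with high probability any relaxation which succeeds here has value $O(\sqrt{m/p^{N-2}})$ at the target, although the rank is one.

\section{Conclusion}
\label{sec:con}

We have determined how far tight relaxations of the tensor rank on the Euclidean ball can go. Coupling the modes saves a factor of at least $(1-o(1))p/r$ over the regularizer of \cite{RP} on the regular targets of Theorem \ref{thm:sharp}. A semidefinite program achieves all of the possible saving, and just below its threshold the convex envelope makes no prediction other than zero.

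Some questions remain. For $N=3,4$ our bounds differ by logarithmic factors, and for $N=3$ also in their dependence on $\kappa$. We have treated equal dimensions only, and Theorem \ref{thm:up} assumes noiseless data and a known norm. Finally, the program for $\Gamma$ has polynomial size but is large, so it would be useful to find a smaller one with the same threshold.

\section*{Appendix}
\appendix

We prove here the concentration estimate used above and then construct the certificate. Both arguments rely on the matrix Bernstein inequality \cite[Thm.~1.6]{Tropp}, in the following form. Let $F_i$ be independent centered random matrices with at most $p^N$ rows and columns. Suppose that $\|F_i\|\leq b$, and that $\sum_i\E F_iF_i^\top$ and $\sum_i\E F_i^\top F_i$ have norm at most $v$. Then, with probability at least $1-p^{-3N}$,
\begin{equation}
\Big\|\sum_iF_i\Big\|\leq C\big(\sqrt{v\log p}+b\log p\big).
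\label{eq:bern}
\end{equation}

\section{A Concentration Lemma}
\label{app:conc}

The rearrangement of the quadratic form in the next proof follows \cite{BM,HSS,PS}.

\begin{lemma}
Let $p\geq C$ and $\mu\geq1$, and let $\bA$ be a fixed tensor with $\|\bA\|_{\max}^2\leq\mu p^{-N}$. Put
$$
\bX=\sqrt q(q^{-1}\cP-I)\bA,\qquad\xi=C\mu^2(\log p)^3\big(m^{-1}+p^{-N/2}\big),
$$
and $\Delta(\rho)=\lb\bX,\rho\bX\rb-\E\lb\bX,\rho\bX\rb$. With probability at least $1-p^{-2}$, the following bounds hold simultaneously.
\begin{itemize}
\item[(a)] If $|S|\in\{2,s\}$ and $\rho\in\cC_S$, then $|\Delta(\rho)|\leq(\xi+\sqrt{\xi p^{-|S|}})\tr\rho$.
\item[(b)] If $N\geq5$ and $B,B'$ are matrices on two disjoint pairs of modes, then $|\Delta(B\otimes B')|\leq(\xi+\sqrt\xi/p)\|B\|_2\|B'\|_2$.
\end{itemize}
\label{lem:conc}
\end{lemma}
\begin{proof}
The entries of $\sqrt{m/\mu}\,\bX$ are independent and centered, have absolute value at most one, and have variance at most $q$. Denote them by $x_{uvw}$, where $u$ and $v$ index two groups of modes and $w$ indexes the remaining ones. In case (a) the two groups split $S$ into parts of sizes $1$ and $|S|-1$. In case (b) they are the given pairs. The indices take $d_1,d_2,d_3$ values, where $d_1d_2d_3=p^N$ and $d_1,d_2\leq p^{N/2}$. Then
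\begin{equation}
\frac m\mu\Delta(\rho)=\sum_{u,v}\rho_{uv,uv}D_{uv}+\sum_w\sum_{(u,v)\neq(u',v')}\rho_{uv,u'v'}\,x_{uvw}x_{u'v'w},
\label{eq:split}
\end{equation}
where $D_{uv}=\sum_w(x_{uvw}^2-\E x_{uvw}^2)$.

In case (a), the first sum has absolute value at most $\|D\|_{\max}\tr\rho$. We bound each entry of $D$ by \eqref{eq:bern}, with $b=1$ and variance parameter $qd_3=mp^{-|S|}$. In case (b), it has absolute value at most $\|D\|\|B\|_2\|B'\|_2$. We bound $\|D\|$ by \eqref{eq:bern}, with $b=1$ and variance parameter $qd_3p^2=mp^{-2}$.

For the second sum, let $F_w$ be the matrix with entries $x_{uvw}x_{u'v'w}$ for $(u,v)\neq(u',v')$, and zero otherwise. In case (a) this entry is placed in row $(u,v')$ and column $(u',v)$. In case (b) it is placed in row $(u,u')$ and column $(v,v')$. In both cases $F_w$ is centered and square of side $d_1d_2$. Let $F=\sum_wF_w$. In case (a), the symmetry $\rho_{uv,u'v'}=\rho_{uv',u'v}$ shows that the second sum equals $\lb\rho,F\rb$, so its absolute value is at most $\|F\|\tr\rho$. In case (b), its absolute value is at most $\|F\|\|B\|_2\|B'\|_2$.

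It remains to bound $\|F\|$. Write $F_w=\sum_{e\neq e'}x_{ew}x_{e'w}G_{ee'}$, where $e,e'$ range over the pairs $(u,v)$ and the $G_{ee'}$ are distinct matrix units. The products $x_{ew}x_{e'w}$ belonging to different unordered pairs are uncorrelated, and their second moments are at most $q^2$. Since $(G+G')(G+G')^\top\preceq2GG^\top+2G'G'^\top$, we find
$$
\E F_wF_w^\top\preceq2q^2\sum_{e\neq e'}G_{ee'}G_{ee'}^\top\preceq2q^2d_1d_2I.
$$
The same bound holds for $\E F_w^\top F_w$, so the variance parameter of $F$ is at most $2q^2p^N$.

Let $X_w=(x_{uvw})_{u,v}$. Up to a permutation of columns, $F_w$ is obtained from $X_w\otimes X_w^\top$ by deleting a diagonal in case (a), and from $X_w\otimes X_w$ by zeroing a submatrix in case (b). Hence $\|F_w\|\leq2\|X_w\|^2\leq2p^N$. By \eqref{eq:bern} applied to $X_w$,
$$
\|F_w\|\leq L:=C(\log p)^2(1+qp^{N/2})
$$
outside an event of probability $p^{-3N}$. Set $F_w$ to zero when this bound fails. With probability at least $1-p^{-2N}$ no term is changed, and the means of the truncated terms have total norm at most $2p^{-N}$. Truncating and centering do not increase the variance parameter. A further application of \eqref{eq:bern}, with $b=2L$, gives
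$$
\|F\|\leq C(\log p)^3(1+mp^{-N/2}).
$$
We insert the bounds on $D$ and $F$ into \eqref{eq:split} and take a union bound over the choices of modes.
\end{proof}

\section{Construction of the Certificate}
\label{app:golf}

We use the golfing scheme \cite{Gross,Recht}, which was applied to tensors in \cite{YZ1}. To obtain the sharp constant, we spend almost the whole sample on the first step.

\begin{proof}[Proof of Lemma \ref{lem:golf}]
Since $\eta\leq1/\log p$, we may assume that $\eta$ is smaller than any given constant depending on $N$. From $m\leq p^N$ and \eqref{eq:m} we have $\kappa_f\leq p$, and from \eqref{eq:kappalow} we have $\kappa_f\geq1$ and $r\leq N\kappa_f$.

Let $T=\lfloor\log p\rfloor$. The sample can be generated as a union of independent samples with rates $q_0=(1-\eta)q$ and $q_1=\dots=q_T\geq\eta q/T$. Let $\cP_t$ be their projectors. Their expected sizes satisfy
\begin{equation}
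m_t=q_tp^N\geq\eta^2m\geq\eta^{-N-7}\kappa_f^sp^{e_N}.
\label{eq:mt}
\end{equation}
Starting from $\bA_0=\bW^0$, define for $t=0,\dots,T$
$$
\bZ_t=(q_t^{-1}\cP_t-I)\bA_t,\qquad\bA_{t+1}=-Q\bZ_t.
$$
The tensor $\bA_t$ is independent of $\cP_t$, and the estimates for step $t$ are made conditionally on the earlier steps. Their failure probabilities sum to less than $1/p$.

The diagonal entries of the projector $Q$ are at most $\tau=N(\mu r/p)^{N-1}$. The same bound then holds for the absolute values of its entries and the squared norms of its rows. As $r^{N-1}p\leq r^sp^{N-s}\leq N^3\kappa_f^sp^{e_N}$, inequality \eqref{eq:mt} gives $\tau(\log p)/q_t\leq N^4\eta^8$. Apply \eqref{eq:bern} to each entry of $Q\bZ_t$, with $b=\tau\|\bA_t\|_{\max}/q_t$ and $v=\tau\|\bA_t\|_{\max}^2/q_t$. We obtain $\|\bA_{t+1}\|_{\max}\leq\eta^3\|\bA_t\|_{\max}$, and so
\begin{equation}
\|\bA_t\|_{\max}\leq\eta^{3t}\sqrt{\mu p^{-N}}.
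\label{eq:decay}
\end{equation}
Likewise, \eqref{eq:bern} with $b=v=\tau/q$ gives $\|Q(q^{-1}\cP-I)Q\|\leq1/2$. Hence $Q\cP Q$ is invertible on the range of $Q$, and $\bE=\cP(Q\cP Q)^{-1}\bA_{T+1}$ satisfies
$$
Q\bE=\bA_{T+1},\qquad\|\bE\|_2\leq2q^{-1}\sqrt\mu\,\eta^{3T+3}\leq\eta^3p^{-2}\leq\eta^3\kappa_f^{-s/2}.
$$
Here we used $q\geq p^{-N}$, $\mu\leq1/\eta$ and the fact that $(\log p)^T$ grows faster than any power of $p$. Now set
$$
\bY=\sum_{t=0}^Tq_t^{-1}\cP_t\bA_t+\bE,\qquad\bH=\sum_{t=0}^T\bZ_t+\bE.
$$
Then $\cP\bY=\bY$ and $Q\bY=\sum_t(\bA_t-\bA_{t+1})+\bA_{T+1}=\bW^0$. Consequently $\bZ=\bY-\bW^0$ equals $\bH-Q\bH$, and $Q\bZ=0$.

We turn to the norm bounds. If all fibers of a tensor $\bA$ have squared norm at most $b\,p^{1-N}$, then the mean in Lemma \ref{lem:conc}(a) is at most $b\,p^{-|S|}\tr\rho$. We apply that lemma to $\eta^{-3t}\bA_t$, which is allowed by \eqref{eq:decay}. We may take $b_0=\beta$ and $b_t=\mu$ for $t\geq1$. By \eqref{eq:mt}, the error parameter $\xi_t$ at step $t$ satisfies
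$$
\xi_t/q_t\leq2C\eta^{-3}p^{N/2}/m_t\leq\eta^6\kappa_f^{-s}.
$$
As $b_t\geq1$, it follows for $d\in\{2,s\}$ that
$$
\Lambda_d(\bZ_t)\leq\eta^{3t}\Big(\sqrt{b_tp^{N-d}/m_t}+\eta^3\kappa_f^{-s/2}\Big).
$$
For $d=s$, the square root is at most $\eta^3\kappa_f^{-s/2}$ by \eqref{eq:mt}. For $d=2$, the first term of \eqref{eq:m} bounds it by $((1+\eps)(1-\eta))^{-1/2}/\kappa_f$ when $t=0$, and by $\eta^{-3/2}/\kappa_f$ when $t\geq1$. Summing over $t$ and adding $\bE$, we get
\begin{equation}
\Lambda_s(\bH)\leq5\eta^3\kappa_f^{-s/2},\qquad\kappa_f\Lambda_2(\bH)\leq(1+\eps)^{-1/2}+C\eta.
\label{eq:H}
\end{equation}

Since $Q$ is a sum of $N+1$ products of projectors on single modes, $\Lambda_s(Q\bH)\leq(N+1)\Lambda_s(\bH)$. With \eqref{eq:H}, this proves the second inequality in \eqref{eq:cert}. We also have
$$
\Lambda_2(Q\bH)\leq(N+1)\,r^{(s-2)/2}\Lambda_s(\bH)\leq C\eta^3/\kappa_f.
$$
For $s=2$ this is the bound just stated. For $s=3$, given a pair $S$, each of the $N+1$ products contains a factor $P_c$ with $c\notin S$. The bound follows because $\rho\otimes P_c$ belongs to $\cC_{S\cup\{c\}}$ and has trace at most $r\tr\rho$ for every $\rho\in\cC_S$. Altogether,
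$$
\kappa_f\Lambda_2(\bZ)\leq1-\eps/4+C\eta\leq1-2\eta,
$$
since $\eta\leq\eps/\log p$. This is the first inequality in \eqref{eq:cert}.
\end{proof}

\end{document}
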